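\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\sloppy

\title{Order-Optimal Converses for Distributed Estimation via Truncated Strong Data Processing Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a remote estimator can learn about a parameter with independent coordinates when the samples are compressed to $b$ bits and sent over a noisy channel. Xu and Raginsky bounded this mutual information by means of a strong data processing constant. We show that only posteriors with suitably capped likelihood ratios should enter this constant. The resulting single-letter converse can be smaller than theirs by an arbitrarily large factor. It is attained within a universal constant for every product prior, observation model, dimension, and $b$; over a noisy channel, the blocklength is multiplied by a constant that depends only on the channel. As an application, we find the order of the number of processors needed to estimate a binary vector under any symmetric observation model.
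\end{abstract}

\section{Introduction}
In distributed estimation, the samples stay with local processors, and the estimator has to work from short and possibly corrupted descriptions of them. We use the model of Xu and Raginsky \cite{XR15}. A parameter $W$ has $d$ independent coordinates, a processor holds an array $X$ of $n$ samples per coordinate, and a $b$-bit message is conveyed by $T$ uses of a channel $K$ of capacity $C$. Their main converse, in the sharper form of \cite[Thm.~4]{XR17}, says that the channel output satisfies $I(W;V^T)\le\eta(K^{\otimes T})I(W;X)$ and
\begin{align}
I(W;V^T)&\le \eta(P_X,P_{W|X})\,R_T, \label{eq:old}\\
R_T&\deq\min\big\{CT,\ \eta(K^{\otimes T})(H(X)\wedge b\log 2)\big\}.\nonumber
\end{align}
Here $\eta$ denotes the best constant in a strong data processing inequality (SDPI) for relative entropy, with or without a fixed input law. SDPIs also underlie the converses in \cite{DJWZ,BGMNW}.

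The constant in \eqref{eq:old} is the right one when $d\gg b\to\infty$ \cite{EC,AGKN}, and the information bottleneck \cite{WW,TPB} gives the exact limit when $b/d$ is fixed. Neither is accurate uniformly over models, since both allow posteriors that a short message cannot produce. Han et al.\ \cite{HOW}, Barnes et al.\ \cite{BHO}, and Acharya et al.\ \cite{ACST} obtained minimax converses that scale as $b$, $b^{2/p}$, or $2^b$ under different tail conditions on the score, and these are tight for several standard families. Bhatt et al.\ \cite{BNOP} and Pensia et al.\ \cite{PJL} determined the worst-case loss from quantization for one binary parameter. Exact constants have been pursued for the doubly symmetric binary source \cite{CK,MB}. We know of no earlier single-letter bound that has the correct order for every model, even for a noiseless channel.

Our first tool is a \emph{truncated} SDPI constant $\eta^{[L]}$, computed only over distributions with likelihood ratio at most $L$, together with a similarly capped information bottleneck. Our second tool turns any family of capped test channels into a quantizer. It loses a constant factor and has no additive error, so it applies even when $b=1$ and the information is arbitrarily small.

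In the simplest case, that of identically distributed coordinates and a $b$-bit message $Y$ received without noise, we obtain
\begin{align}\label{eq:headline}
\sup_d\,\sup_Y I(W;Y)\asymp b\,\eta^{[2^b]}
\end{align}
with universal constants. For a single processor, Theorems~\ref{th:conv} and~\ref{th:ach} give matching bounds for each finite $d$, arbitrary coordinate laws, and any discrete channel. Theorem~\ref{th:free} makes the dependence on the channel noise explicit. We then turn to multiple processors, where tightness is shown for large $d$, and for all $d$ in symmetric binary models. The constants are far from optimized. Over noisy channels our schemes use a constant multiple of the blocklength, and we do not claim tightness at equal blocklengths.

\section{Main tools}
All logarithms are natural. Let $(W_j,X_j)$, $j\in[d]$, be independent pairs with values in standard Borel spaces, and write $W=(W_j)_j$, $X=(X_j)_j$, $\mu_j=P_{X_j}$. A \emph{density} for coordinate $j$ is a function $g\ge0$ with $\int g\,{\rm d}\mu_j=1$. With $\kappa(u)\deq u\log u-u+1$, put
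\begin{align*}
D_j(g)\deq\E\,\kappa(g(X_j)),\quad
\Gamma_j(g)\deq\E\,\kappa\big(\E[g(X_j)|W_j]\big).
\end{align*}
These are the relative entropies between $g\mu_j$ and $\mu_j$ before and after the channel $P_{W_j|X_j}$. Both are convex in $g$. We use the elementary bounds
\begin{align}
\tfrac{(u-1)^2}{2\max\{1,u\}}&\le\kappa(u)\le(u-1)^2, && u\ge0,\label{eq:k1}\\
\tfrac13(u-1)^2&\le\kappa(u), && u\le2,\label{eq:k2}\\
\tfrac12(u-1)\log u&\le\kappa(u)\le(u-1)\log u, && u\ge1.\label{eq:k3}
\end{align}

\medskip
\noindent{\em Truncated SDPI constants.} For $L\ge2$, define
\begin{align*}
\eta^{[L]}\deq\max_{j}\sup_{g\le L}\frac{\Gamma_j(g)}{D_j(g)},\qquad
\Phi(L)\deq\eta^{[L]}\log L,
\end{align*}
where $g$ ranges over densities with $0<D_j(g)<\infty$, and $\sup\emptyset=0$. By tensorization \cite{AGKN}, $\eta^{[\infty]}=\eta(P_X,P_{W|X})$. At the other end, let $\rho$ be the largest maximal correlation of the pairs. Then $\rho^2\le\eta^{[2]}\le3\rho^2$, by small perturbations of $g=1$ and by \eqref{eq:k1}--\eqref{eq:k2}. Write $g^{(t)}\deq1+t(g-1)$ for the dilution of $g$. The first two lemmas are proved in Appendix~\ref{app:dil}.

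\begin{lemma}\label{lm:dil}
For $t\in(0,1)$, the ratio $\kappa(1+t(u-1))/\kappa(u)$, defined as $t^2$ at $u=1$, increases in $u\ge0$. It is therefore at least $\kappa(1-t)\ge t^2/2$, and $\Gamma_j(g^{(t)})\ge t^2\Gamma_j(g)/2$.
\end{lemma}

\begin{lemma}\label{lm:growth}
For finite $L,L'\ge2$, $\Phi(L')\le(1+8L'/L)\Phi(L)$.
\end{lemma}

\medskip
\noindent{\em An information bottleneck with capped posteriors.} Consider test channels $P_{Z_j|X_j}$ with $W_j-X_j-Z_j$, and the random densities $g_j={\rm d}P_{X_j|Z_j}/{\rm d}\mu_j$. Then $I(X_j;Z_j)=\E D_j(g_j)$ and $I(W_j;Z_j)=\E\Gamma_j(g_j)$. Let $R\in[0,\infty]$, $M\in[2,\infty)$, and $L\in[2,\infty]$. The family is \emph{$(R,M,L)$-admissible} if there are caps $S_j$, each a function of $Z_j$, that share one finitely supported law $Q$ on $[2,L]$ with mean at most $M$, and
\begin{align}
g_j&\le S_j,\label{eq:a}\\
\textstyle\sum_j\E[D_j(g_j)|S_j=s]&\le\log s\quad\text{whenever }Q(s)>0,\label{eq:b}\\
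\textstyle\sum_jI(X_j;Z_j)&\le R.\label{eq:c}
\end{align}
Define
\begin{align*}
J(R,M,L)\deq\sup\sum_{j=1}^dI(W_j;Z_j)
\end{align*}
over admissible families. Keeping only \eqref{eq:c} gives the usual information bottleneck. For identically distributed pairs one test channel suffices for all coordinates: choose one of the $d$ given channels uniformly, and report the choice. The next lemma relates $J$ to $\Phi$ (see Appendix~\ref{app:J}).

\begin{lemma}\label{lm:J}
(i) For every finite $M'\ge2$,
\begin{align*}
J(R,M,L)\le\min\big\{\eta^{[\infty]}R,\ (1+8M/M')\Phi(M')\big\}.
\end{align*}
(ii) Suppose the pairs are identically distributed. If a density $g\le M$ satisfies $dD_1(g)\ge M\log M$, then
\begin{align*}
J(\infty,M,M)\ge\frac{\Gamma_1(g)}{3D_1(g)}\log M.
\end{align*}
In particular, $J(\infty,M,M)\ge\Phi(M)/4$ for all large $d$.
\end{lemma}

\medskip
\noindent{\em From test channels to quantizers.} For a bounded function $f\ge0$, let
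\begin{align*}
\cE(f)\deq\sum_{j=1}^d\Ent\big(\E[f(X)|W_j]\big),
\end{align*}
where $\Ent(A)=\E[A\log A]-\E A\log\E A$. If $\PP(Y=y|X=x)=f_y(x)$, then $\sum_jI(W_j;Y)=\sum_y\cE(f_y)$. The functional $\cE$ is nonnegative, convex, positively homogeneous, and zero on constants. Hence $\cE(f+\xi)$ is nonincreasing in $\xi\ge0$. The constant $\xi$ will absorb decoding errors.

\begin{lemma}\label{lm:quant}
Let $N\ge1$ be an integer, $M\le4N$, and $\xi=1/(200NL)$, with $\xi=0$ if $L=\infty$. For every $(\infty,M,L)$-admissible family, there are functions $f_1,\ldots,f_N\ge0$ with $\sum_if_i\le1$ and
\begin{align*}
\sum_{i=1}^N\cE(f_i+\xi)\ge3\cdot10^{-7}\sum_{j=1}^dI(W_j;Z_j).
\end{align*}
\end{lemma}
This is the main technical step, and it is proved in Appendix~\ref{app:quant}. Simulating the test channels approximately would not be enough, because a fixed error in total variation can wipe out a small mutual information. We use stopped martingales, whose one-coordinate marginals are \emph{exact} dilutions of the intended posteriors.

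\medskip
\noindent{\em Two facts about noisy channels.} We also need the following results of Polyanskiy and Wu \cite{PW}.
\begin{lemma}\label{lm:PW}
Let $K$ have finite alphabets.
(i) Let $W-U^T-V^T$ be a Markov chain with $P_{V^T|U^T}=K^{\otimes T}$. If an independent random set $\cA\subseteq[T]$ contains each index independently with probability $\eta(K)$, then $I(W;V^T)\le I(W;U_\cA|\cA)$.
(ii) If $K$ has inputs $0,1$ and Bhattacharyya coefficient $z=\sum_v\sqrt{K(v|0)K(v|1)}$, then $\eta(K)\le1-z^2$.
\end{lemma}

\section{Results for a single processor}
The model of \cite{XR15} has the following components.
\begin{itemize}
\item The coordinates of $W$ are independent, and $X_j$ is the row of $n$ samples drawn given $W_j$. We use only that the pairs $(W_j,X_j)$ are independent.
\item The processor forms $Y=\varphi_1(X)\in[2^b]$, where $b\ge1$, and the codeword $U^T=\varphi_2(Y)$.
\item The estimator sees the output $V^T$ of a discrete memoryless channel $K$ with $q$ inputs and capacity $C>0$. Output letters that never occur are discarded.
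\end{itemize}
Define
\begin{align*}
I^*(b,T)&\deq\sup_{\varphi_1,\varphi_2}I(W;V^T),\\
I^\circ(b,T)&\deq\sup_{\varphi_1,\varphi_2}\sum_{j=1}^dI(W_j;V^T).
\end{align*}
Independence of the coordinates gives $I^\circ\le I^*$. Private or shared randomness increases neither quantity, since it can be revealed to the estimator and then fixed. An upper bound on $I^*$ yields a lower bound on the Bayes risk for any distortion function $\ell$, through \cite[Thm.~1]{XR15}:
\begin{align*}
R_{\rm B}\ge\sup_{t>0}\,t\Big(1-\frac{I^*(b,T)+\log2}{-\log\sup_w\PP(\ell(W,w)\le t)}\Big).
\end{align*}
Besides $R_T$, our converse involves
\begin{align*}
M_T&\deq\min\Big\{2^b,\Big(\sum_v\max_uK(v|u)\Big)^T\Big\},\\
L_T&\deq\Big(\max_{u,u',v}\frac{K(v|u)}{K(v|u')}\Big)^T,
\end{align*}
where $L_T=\infty$ if $K$ has a zero entry. The quantity $\log M_T$ bounds the maximal leakage \cite{IWK} of the link. Put $J_T\deq J(\infty,2M_T,2L_T)$.

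\begin{theorem}\label{th:conv}
For every $\theta\in(0,\frac12]$,
\begin{align*}
I^*(b,T)\le\frac{1}{\kappa(\theta)}\,J\Big(R_T,\frac{M_T}{\theta},\frac{L_T}{\theta}\Big).
\end{align*}
In particular, $I^*(b,T)\le7J_T$.
\end{theorem}
Since $\kappa(0)=1$, letting $\theta\to0$ recovers the information bottleneck bound and, by Lemma~\ref{lm:J}(i), the bound \eqref{eq:old} with no loss in the constant.

\begin{IEEEproof}
Fix $\varphi_1,\varphi_2$, and let $p$ be the law of $V^T$. For $p(v)>0$, let
\begin{align*}
\lambda_v=\max_yK^{\otimes T}(v|\varphi_2(y))/p(v).
\end{align*}
Then $1\le\lambda_v\le L_T$. Bounding the maximum by the sum over $y$, or by the maximum over all input words, gives $\sum_vp(v)\lambda_v\le M_T$.

Let $V'$ equal $V^T$ with probability $1-\theta$, and an independent draw from $p$ otherwise. Then $V'\sim p$, and
\begin{align}\label{eq:floor}
\theta p(v)\le\PP(V'=v|X)\le\lambda_vp(v).
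\end{align}
We have $I(W;V^T)=\sum_vp(v)\,\E\kappa\big(\PP(V^T=v|W)/p(v)\big)$, and passing to $V'$ dilutes each ratio with $t=1-\theta$. Set $Z_j=(V',W^{j-1})$. Lemma~\ref{lm:dil} and the chain rule give
\begin{align*}
\kappa(\theta)I(W;V^T)\le I(W;V')=\sum_jI(W_j;Z_j).
\end{align*}
Independence of the pairs gives $W_j-X_j-Z_j$. It remains to check admissibility with $S_j=\lambda_{V'}/\theta$. This cap lies in $[2,L_T/\theta]$ and has mean at most $M_T/\theta$.

On the event $V'=v$, Bayes' rule and \eqref{eq:floor} give
\begin{align*}
g_j(x)=\frac{\PP(V'=v|X_j=x,W^{j-1})}{\PP(V'=v|W^{j-1})}\le\frac{\lambda_v}{\theta},
\end{align*}
which is \eqref{eq:a}. Next, $W^{j-1}$ and $X_j$ are independent given $(X^{j-1},V')$. By convexity of relative entropy and its chain rule,
\begin{align*}
&\sum_j\E[D_j(g_j)|V'=v]\\
&\quad\le\sum_j\E\big[D(P_{X_j|X^{j-1},V'}\|\mu_j)\,\big|\,V'=v\big]\\
&\quad=D(P_{X|V'=v}\|P_X)\le\log\lambda_v.
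\end{align*}
Averaging over the $v$ with $\lambda_v=\theta s$ gives \eqref{eq:b}. Averaging over all $v$ gives $\sum_jI(X_j;Z_j)\le I(X;V')\le I(X;V^T)$. The last quantity is at most $CT$ and at most $\eta(K^{\otimes T})I(X;Y)$, which proves \eqref{eq:c}. Finally, $\kappa(\frac12)>\frac17$.
\end{IEEEproof}

\begin{theorem}\label{th:ach}
There is an integer $k$, depending only on $K$, such that for all models and all $d,b,T$,
\begin{align*}
I^\circ(b,kT)\ge10^{-7}J_T.
\end{align*}
For a noiseless channel one can take $k=1$, so that
\begin{align*}
10^{-7}J_T\le I^\circ(b,T)\le I^*(b,T)\le7J_T.
\end{align*}
\end{theorem}
In particular, over a noiseless channel the largest information about the whole vector is within a universal factor of the largest total information about its separate coordinates.

\begin{IEEEproof}
Take $N+1=\lceil M_T\rceil$, $M=2M_T$, and $L=2L_T$. Since $C>0$, we have $M_T>1$. Thus $2\le N+1\le2^b\wedge q^T$ and $M\le4N$. Apply Lemma~\ref{lm:quant} to any admissible family. Let the processor choose message $i\in[N]$ with probability $f_i(X)$, and message $0$ otherwise. If the channel is noiseless, this message can be delivered in $T$ uses, and the claim follows from $\cE(f_i)\ge\cE(f_i+\xi)$.

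Suppose next that $L<\infty$. Choose two inputs with Bhattacharyya coefficient $z<1$. Random coding on these two letters gives a code of length $T'$ with $N+1$ words and average error probability $\gamma\le N(\frac{1+z}{2})^{T'}$. Relabel the messages by a shared uniform permutation. The decoded message is then $i$ with conditional probability
\begin{align*}
\hat f_i=(1-\gamma-\gamma/N)f_i+\gamma/N
\end{align*}
given $X$. If
\begin{align}\label{eq:code}
\big(\tfrac{1+z}{2}\big)^{T'}\le\frac{1}{400N^2L},
\end{align}
then $\gamma\le\xi/2\le\frac14$, and so $\cE(\hat f_i)\ge\frac12\cE(f_i+\xi)$. Therefore \eqref{eq:code} implies $I^\circ(b,T')\ge10^{-7}J(\infty,M,L)$. As $N\le q^T$ and $L=2L_1^T$, condition \eqref{eq:code} holds for $T'=kT$ with $k$ depending only on $K$.

If $L=\infty$, then $K(v|u)=0<K(v|u')$ for some $u,u',v$. Encode a bit as $uu'$ or $u'u$, and look for $v$ at the output. This produces an erasure channel with success probability $K(v|u')$. Use a random code of length $kT/2$ on it, with $k$ even, and declare failure unless exactly one word is consistent with the output. This decoder is never wrong. Its failure probability is $\gamma\le N(1-K(v|u')/2)^{kT/2}$, which is at most $\frac12$ for a suitable $k$ depending only on $K$. After relabeling, $\hat f_i=(1-\gamma)f_i$, and we conclude as before.
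\end{IEEEproof}

The next theorem has the dimension-free form of \eqref{eq:old}. For binary-input channels, none of its constants depends on the channel. Let
\begin{align*}
\eta_T&\deq1-(1-\eta(K))^T,\\
M^*&\deq\min\big\{2^b,\ q\big(1+(q-1)\eta(K)\big)^T\big\}.
\end{align*}

\begin{theorem}\label{th:free}
For all models and all $d,b,T$,
\begin{align*}
I^*(b,T)\le119\,\eta_T\,\eta^{[M^*]}\log M^*.
\end{align*}
If $q=2$ and the pairs are identically distributed, then for all sufficiently large $d$,
\begin{align*}
I^\circ(b,48T)\ge c\,\eta_T\,\eta^{[M^*]}\log M^*,
\end{align*}
where $c>0$ is universal.
\end{theorem}

\begin{IEEEproof}
Take $\cA$ as in Lemma~\ref{lm:PW}(i). For each fixed nonempty $\cA$, apply Theorem~\ref{th:conv} to $|\cA|$ uses of a noiseless $q$-ary channel. With Lemma~\ref{lm:J}(i), this gives
\begin{align*}
I(W;U_\cA)\le7\Big(1+\frac{16(2^b\wedge q^{|\cA|})}{M^*}\Big)\Phi(M^*).
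\end{align*}
Now $\PP(\cA\ne\emptyset)=\eta_T$. Conditioning on the smallest element of $\cA$ shows that $\E[2^b\wedge q^{|\cA|}\,|\,\cA\ne\emptyset]\le M^*$. The upper bound follows.

For the lower bound, write $\eta=\eta(K)$. We have $M^*\le2e^{\eta T}$, and Lemma~\ref{lm:PW}(ii) gives $\frac{1+z}{2}\le e^{-\eta/4}$. If $\eta T\ge1$, take $N+1=\lceil M^*\rceil$ and $M=L=M^*$ in the preceding proof. Then $400N^2L\le3200e^{3\eta T}\le e^{12\eta T}$, so \eqref{eq:code} holds with $T'=48T$. The claim follows from Lemma~\ref{lm:J}(ii).

If $\eta T<1$, then $\Phi(M^*)\le23\Phi(2)$ by Lemma~\ref{lm:growth}. Use Lemmas~\ref{lm:J}(ii) and~\ref{lm:quant} with $N=1$ and $M=L=2$, so that $\xi=1/400$. Since $\Ent(A)\le\Var(A)/\E A$, for large $d$ there is an $f$ with values in $[0,1]$ such that
\begin{align*}
\sum_j\Var\big(\E[f(X)|W_j]\big)\ge\xi\,\cE(f+\xi)\ge c'\Phi(2),
\end{align*}
with $c'>0$ universal. Send a ${\rm Bern}(f(X))$ bit $T$ times. Let $P_0,P_1$ be the two output laws, and let $P_a=aP_1+(1-a)P_0$. Because $\sqrt{P_a}\le\sqrt{P_0}+\sqrt{P_1}$,
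\begin{align*}
D(P_a\|P_{a'})&\ge\sum\big(\sqrt{P_a}-\sqrt{P_{a'}}\big)^2\\
&\ge\tfrac14(a-a')^2\sum\big(\sqrt{P_1}-\sqrt{P_0}\big)^2.
\end{align*}
The last sum equals $2(1-z^T)\ge1-z^{2T}\ge\eta_T$. Hence $I(W_j;V^T)\ge\frac14\eta_T\Var(\E[f(X)|W_j])$, and we sum over $j$.
\end{IEEEproof}

For a noiseless channel with $q^T\ge2^b$, we have $\eta_T=1$ and $M^*=M_T=2^b$. Theorem~\ref{th:free} then gives the upper bound in \eqref{eq:headline}, while Theorem~\ref{th:ach} and Lemma~\ref{lm:J}(ii) give the lower bound. Three examples show when the caps matter.

\medskip
\noindent{\bf Example 1: Readings of equal reliability.} Let $W_j$ be a uniform sign observed once through ${\rm BSC}(\frac{1-\delta}{2})$, as in \cite[Example~2]{XR15}. Here $\rho^2=\eta^{[\infty]}=\delta^2$, so truncation changes nothing. For binary-input channels, both bounds in Theorem~\ref{th:free} have order $\delta^2\eta_T\min\{b,1+T\eta(K)\}$.

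\medskip
\noindent{\bf Example 2: A rare event.} Let $d=b=1$ and $W=X\sim{\rm Bern}(p)$, with a noiseless channel. Then $I^*\ge p\log(1/p)$. A test channel with a constant cap $L$ has $\PP(W=1|Z)\le Lp$, so $I(W;Z)\le Lp/(1-p)$ by \eqref{eq:k1}. Thus the cap in the definition of $J$ has to be random when $d$ is finite.

\medskip
\noindent{\bf Example 3: Readings of varying reliability.} Fix $\beta>2$ and $\delta\in(0,1)$. Let $W_j$ be a uniform sign, let $\zeta_j$ be independent and uniform on $(0,1)$, and put $A_j=1\wedge\delta\zeta_j^{-1/\beta}$. The processor sees $X_j=(\zeta_j,B_j)$, where the sign $B_j$ equals $W_j$ with probability $(1+A_j)/2$. The channel is noiseless, and $q^T\ge2^b$.

\begin{corollary}\label{co:pareto}
In Example 3, if $2^b\le d\wedge\delta^{-\beta}$, then
\begin{align*}
I^*(b,T)\asymp J_T\asymp\delta^2\,2^{2b/\beta},
\end{align*}
with constants depending only on $\beta$.
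\end{corollary}
\begin{IEEEproof}
Drop the index $j$, and let $M=2^b$. For a density $g$, we have $\E[g|W]=1+We_g$, where $e_g=\E[(g-1)AB]$. Hence $e_g^2/2\le\Gamma(g)\le e_g^2$.

The density $g=M\I\{B=1,\zeta\le2/M\}$ has $D(g)=\log M$ and $e_g\ge\delta(M/2)^{1/\beta}$. Lemma~\ref{lm:J}(ii) and Theorem~\ref{th:ach} give the lower bound.

For the upper bound, let $w(u)=2(1+u)$ for $u\le\sqrt M$, and $w(u)=4u/\log M$ otherwise. By \eqref{eq:k1} and \eqref{eq:k3}, $(u-1)^2\le\kappa(u)w(u)$. The Cauchy--Schwarz inequality then gives $e_g^2\le D(g)\E[A^2w(g)]$. If $L\ge1$, $0\le f\le L$, and $\E f\le1$, then
\begin{align*}
\E[fA^2]\le L\int_0^{1/L}\delta^2u^{-2/\beta}{\rm d}u=\tfrac{\beta}{\beta-2}\,\delta^2L^{2/\beta}.
\end{align*}
For $g\le M$, apply this to $f=1$, to $f=g\I\{g\le\sqrt M\}$, and to $f=g$. We get
\begin{align*}
\Phi(M)\le\tfrac{4\beta}{\beta-2}\,\delta^2\big(M^{1/\beta}\log M+M^{2/\beta}\big).
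\end{align*}
Since $\log M\le\beta M^{1/\beta}$, Theorem~\ref{th:free} completes the proof.
\end{IEEEproof}

To compare with earlier bounds, let $\delta\to0$ with $2^b\asymp\delta^{-2}$ and $d\ge\delta^{-\beta}$. Corollary~\ref{co:pareto} gives $I^*\asymp\delta^{2-4/\beta}\to0$. In contrast, the density in the proof with $M=\delta^{-\beta}$ has $\Gamma(g)\ge\frac14$ and $D(g)=\beta\log(1/\delta)$. So the right side of \eqref{eq:old} stays bounded away from zero. The same holds for the information bottleneck bound, as one sees by using the test channels of Appendix~\ref{app:J} for this $g$ with a constant probability. It also holds for the $\chi^2$ bound $\log(1+\rho^2(2^b-1))$, the analogue of the finite-variance bounds in \cite{HOW,BHO,ACST}, because $\rho^2=\E A^2\ge\delta^2$. All three are too large by a factor exponential in $b$.

\section{Results for multiple processors}
Now let $m$ processors hold conditionally independent copies of $X$ given $W$, and let them use independent copies of $K$. Their encoders may differ. The estimator receives $V^{m\times T}=(V^T_{(1)},\ldots,V^T_{(m)})$.

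\begin{theorem}\label{th:multi}
For all encoders,
\begin{align*}
I(W;V^{m\times T})\le m\min\big\{7J_T,\ 119\,\eta_T\Phi(M^*)\big\}.
\end{align*}
If $q=2$, the pairs are identically distributed, and $d$ is sufficiently large, then some encoders achieve $I(W;V^{m\times48T})\ge\frac c2\,m\,\eta_T\Phi(M^*)$.
\end{theorem}
\begin{IEEEproof}
As in \cite[Thm.~3]{XR15}, conditional independence gives $I(W;V^{m\times T})\le mI^*(b,T)$, and Theorems~\ref{th:conv} and~\ref{th:free} apply. For the second claim, give the processors disjoint blocks of $\lfloor d/m\rfloor$ coordinates, and use Theorem~\ref{th:free} on each block.
\end{IEEEproof}

Theorem~\ref{th:ach} controls the information about individual coordinates, so it also leads to upper bounds on the risk. Let $W$ be uniform on $\{\pm1\}^d$, with identically distributed pairs. Call the model \emph{symmetric} if a measurable involution $\sigma$ of the sample space exchanges $P_{X_j|W_j=1}$ and $P_{X_j|W_j=-1}$. Examples~1 and~3 are symmetric, and so are location models with symmetric noise, for every $n$. Let $R_{\rm B}(m,T)$ be the smallest expected fraction of wrongly estimated coordinates, and let $h$ be the binary entropy function.

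\begin{corollary}\label{co:risk}
For every symmetric model, with $k$ as in Theorem~\ref{th:ach},
\begin{align*}
\log2-h\big(R_{\rm B}(m,T)\big)&\le7mJ_T/d,\\
R_{\rm B}(m,kT)&\le\tfrac12\exp\big(-10^{-8}mJ_T/d\big).
\end{align*}
\end{corollary}
\begin{IEEEproof}
The first bound follows from Theorem~\ref{th:multi}, Fano's inequality for each coordinate, and concavity of $h$.

For the second, Theorem~\ref{th:ach} provides an encoder with
\begin{align*}
\iota\deq\frac1d\sum_jI(W_j;V^{kT})\ge2\cdot10^{-8}J_T/d.
\end{align*}
Processor $i$ draws independent uniform signs $\epsilon_{i1},\ldots,\epsilon_{id}$ and a uniform cyclic shift $\pi_i$, all known to the estimator. It applies $\sigma$ to the rows with $\epsilon_{ij}=-1$, shifts the rows by $\pi_i$, and uses this encoder.

To estimate $W_j$, use only $O_i=(\pi_i,\epsilon_{ij},V^{kT}_{(i)})$ for $i\in[m]$. The omitted signs make the other coordinates seen by each encoder uniform. Hence, given $W$, the $O_i$ are i.i.d.\ with a law that depends only on $W_j$, and $I(W_j;O_i)=\iota$. Let $z$ be the Bhattacharyya coefficient of $P_{O_i|W_j}$. The SDPI and Lemma~\ref{lm:PW}(ii) give $\iota\le(1-z^2)\log2$, so $z\le e^{-\iota/2}$. The likelihood ratio test errs with probability at most $z^m/2$. Finally, average over $j$ and fix the best signs and shifts.
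\end{IEEEproof}

Over noiseless channels, the number of processors needed for $R_{\rm B}\le\frac14$ is therefore of order $d/J_T$, with universal constants, for every symmetric model and all $d,n,b$. In the range of Corollary~\ref{co:pareto}, it is of order $d\,\delta^{-2}2^{-2b/\beta}$.

\appendices

\section{Proofs of Lemmas~\ref{lm:dil} and~\ref{lm:growth}}\label{app:dil}
The functions $\kappa(1+t(u-1))$ and $\kappa(u)$ vanish at $u=1$, and so do their first derivatives. The ratio of their second derivatives is $t^2u/(1-t+tu)$, which is increasing. Applying the monotone form of l'H\^opital's rule twice on each side of $u=1$ proves the monotonicity in Lemma~\ref{lm:dil}. The value at $u=0$ is $\kappa(1-t)$, which is at least $t^2/2$ by \eqref{eq:k1}. The claim about $\Gamma_j$ follows because dilution commutes with conditional expectation.

For Lemma~\ref{lm:growth}, we may assume $L'>L$, since $\Phi$ is nondecreasing. Let $t=(L-1)/(L'-1)$. If $g\le L'$, then $g^{(t)}\le L$. Using Lemma~\ref{lm:dil} at both ends of $[0,L']$, we get
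\begin{align*}
\frac{t^2}{2}\Gamma_j(g)\le\eta^{[L]}D_j(g^{(t)})\le\eta^{[L]}\frac{\kappa(L)}{\kappa(L')}D_j(g).
\end{align*}
By \eqref{eq:k3}, $\kappa(L)/\kappa(L')\le2t\log L/\log L'$. Hence $\Phi(L')\le(4/t)\Phi(L)\le(8L'/L)\Phi(L)$.

\section{Proof of Lemma~\ref{lm:J}}\label{app:J}
The first bound in (i) follows from \eqref{eq:c} and $\Gamma_j\le\eta^{[\infty]}D_j$. For the second, \eqref{eq:a} and \eqref{eq:b} give $\sum_j\E[\Gamma_j(g_j)|S_j=s]\le\Phi(s)$. By Lemma~\ref{lm:growth}, this is at most $(1+8s/M')\Phi(M')$. Now average over $s\sim Q$.

For (ii), let $w=\log M/(3dD_1(g))$, so that $w\le1/(3M)$. Take $Z_j\in\{0,1\}$ with $\PP(Z_j=1|X_j)=wg(X_j)$, and $S_j=M$. The two posterior densities are $g$ and $g_0=1-w(g-1)/(1-w)\le2$. By \eqref{eq:k1},
\begin{align*}
(1-w)D_1(g_0)\le\frac{2Mw^2}{1-w}D_1(g)\le wD_1(g).
\end{align*}
Thus $\sum_jI(X_j;Z_j)\le2dwD_1(g)\le\log M$, and the family is admissible. Its value is at least $dw\Gamma_1(g)$, as claimed. For the last assertion, choose $g$ with $\Gamma_1(g)/D_1(g)\ge\frac34\eta^{[M]}$.

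\section{Proof of Lemma~\ref{lm:quant}}\label{app:quant}
All random functions below are drawn independently of $(W,X)$. For fixed $x$, $\E F(x)$ denotes an average over the choice of $F$. Call a random function $F$ \emph{feasible} if there is a bounded random number $\Lambda$ with
\begin{align*}
&0\le F\le\Lambda\le26NL,\qquad\E\Lambda\le104N,\\
&\E F(x)\le52\quad\text{for all }x.
\end{align*}
We first turn a feasible $F$ into a quantizer. We then construct three feasible functions that together account for the value of the given family.

\smallskip
\noindent\emph{Step 1: Rejection sampling.} We claim that for every feasible $F$ there are $f_i\ge0$ with $\sum_if_i\le1$ and
\begin{align}\label{eq:rej}
\sum_{i=1}^N\cE(f_i+\xi)\ge\frac{1}{208}\,\E\,\cE(F+1).
\end{align}
We use rejection sampling, as in channel simulation \cite{HJMR}, with an attenuation of the kind used in online rounding \cite{Alaei}.

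Add a constant to $\Lambda$ so that $\E\Lambda=104N$. As $L\ge2$, we still have $\Lambda\le78NL$, and so $2\xi\Lambda\le1$. Let $(F_i,\Lambda_i)$, $i\in[N]$, be independent draws from the law of $(F,\Lambda)$ reweighted by $\Lambda/(104N)$. Put $a_i=F_i/\Lambda_i\in[0,1]$. Then
\begin{align*}
\bar a(x)\deq\E a_i(x)=\frac{\E F(x)}{104N}\le\frac{1}{2N}.
\end{align*}
Define
\begin{align*}
f_i=\frac{a_i}{2}\prod_{l<i}\frac{1-a_l}{1-\bar a}.
\end{align*}
Since $(1-\bar a)^{i-1}\ge\frac12$, we have $\sum_if_i\le\sum_ia_i\prod_{l<i}(1-a_l)\le1$. Moreover, $\E[f_i|F_i,\Lambda_i]=a_i/2$. By convexity and homogeneity of $\cE$,
\begin{align*}
\E\,\cE(f_i+\xi)\ge\E\,\frac{\cE(F_i+2\xi\Lambda_i)}{2\Lambda_i}\ge\frac{\E\,\cE(F+1)}{208N}.
\end{align*}
Summing over $i$ shows that some realization satisfies \eqref{eq:rej}.

\smallskip
\noindent\emph{Step 2: Splitting the posteriors.} Draw $S\sim Q$. Given $S=s$, draw the $Z_j$ independently from $P_{Z_j|S_j=s}$. These draws are independent of $(W,X)$, and each $(S,g_j)$ has the law of $(S_j,g_j)$ in the given family. After a change on null sets, $g_j(x)\le S$ and $\E g_j(x)=1$ for all $x$.

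In the spirit of Davis's martingale decomposition \cite{Davis}, we separate the large jumps. Let
\begin{align*}
r_j&=\max\{g_j-S^{1/4},0\}, & \alpha_j&=\textstyle\int r_j\,{\rm d}\mu_j\le1,\\
g_j^+&=1+r_j-\alpha_j, & g_j^-&=g_j-r_j+\alpha_j.
\end{align*}
Both $g_j^\pm$ are densities, and their average is $g_j^{(1/2)}$. By Lemma~\ref{lm:dil} and convexity, $\Gamma_j(g_j)\le4\Gamma_j(g_j^+)+4\Gamma_j(g_j^-)$. Therefore
\begin{align}\label{eq:split}
\sum_j\E\Gamma_j(g_j)\le4(\Sigma_1+\Sigma_2+\Sigma_3),
\end{align}
where the left side is the value of the family, and
\begin{align*}
\Sigma_1&=\textstyle\sum_j\E\Gamma_j(g_j^+),\\
\Sigma_2&=\textstyle\sum_j\E\big[\Gamma_j(g_j^-)\I\{S>M^2\}\big],\\
\Sigma_3&=\textstyle\sum_j\E\big[\Gamma_j(g_j^-)\I\{S\le M^2\}\big].
\end{align*}
We will use the bounds
\begin{align}
&\textstyle\sum_j\E[\alpha_j|S]\le4,\label{eq:alpha}\\
&g_j^-\le2S^{1/4},\qquad D_j(g_j^-)\le D_j(g_j).\label{eq:minus}
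\end{align}
The tangent to $\kappa$ at $S^{1/4}$ gives $\kappa(g_j)\ge\frac14r_j\log S$, so \eqref{eq:alpha} follows from \eqref{eq:b}. For \eqref{eq:minus}, note that $g_j^-\le S^{1/4}+\alpha_j$, with equality wherever $r_j>0$. If $\alpha_j=0$, the two divergences are equal. Otherwise, convexity gives
\begin{align*}
D_j(g_j)-D_j(g_j^-)\ge\int(r_j-\alpha_j)\log g_j^-\,{\rm d}\mu_j\ge0,
\end{align*}
because $r_j$ is supported where $g_j^-$ is largest.

\smallskip
\noindent\emph{Step 3: A stopped sum for $\Sigma_1$.} Let $\bar r_j(x)=\E r_j(x)\le1$. Call $j$ active at $x=(x_1,\ldots,x_d)$ if
\begin{align}\label{eq:active}
\sum_{i<j}\big(r_i(x_i)+\bar r_i(x_i)+\alpha_i\big)\le24,
\end{align}
and put
\begin{align*}
F(x)=25+\sum_{j\text{ active}}\big(r_j(x_j)-\alpha_j\big).
\end{align*}
Applying \eqref{eq:active} to the last active index gives $0\le F\le49+S\le26S$. Also,
\begin{align*}
\E F(x)\le25+\sum_j\I\Big\{\sum_{i<j}\bar r_i(x_i)\le24\Big\}\bar r_j(x_j)\le50.
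\end{align*}
Since $\E S\le M\le4N$, $F$ is feasible with $\Lambda=26S$.

Now evaluate at $x=X$. By \eqref{eq:alpha}, the left side of \eqref{eq:active} has conditional mean at most $12$ given $S$. Hence $p_j\deq\PP(j\text{ active}|S)\ge\frac12$. Given $S$, the event that $j$ is active is independent of $(X_j,Z_j)$. Each term of $F(X)$ with index $i\ne j$ vanishes when averaged over $X_i$. Thus
\begin{align*}
\E[F(X)+1|X_j,Z_j,S]=26+p_j\big(g_j^+(X_j)-1\big).
\end{align*}
This is $26$ times a dilution of $g_j^+$ with $t\ge1/52$. In the $j$th term of $\cE(F+1)$, average over $(Z_i)_{i\ne j}$ using convexity of $\Ent$. Lemma~\ref{lm:dil} then gives
\begin{align}\label{eq:S1}
\E\,\cE(F+1)\ge\frac{26}{2\cdot52^2}\,\Sigma_1=\frac{\Sigma_1}{208}.
\end{align}

\smallskip
\noindent\emph{Step 4: A stopped product.} Let $\tau>1$, and let $G_1,\ldots,G_d$ be independent random densities with $G_j\le2\tau$ and $\sum_j\E D_j(G_j)\le4\log\tau$. We construct $F$ with $0\le F\le6\tau^2$ and
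\begin{align}\label{eq:prod}
\E\,\cE(F+1)\ge2^{-10}\sum_j\E\Gamma_j(G_j).
\end{align}
If $\E G_j(x)=1$ for all $j$ and $x$, this $F$ will also satisfy $\E F(x)=1$ for all $x$.

Set $\Pi_0=1$, and now call $j$ active if $\Pi_{j-1}\le e\tau$. Let $\Pi_j=\Pi_{j-1}G_j^{(1/8)}(x_j)$ if $j$ is active, and $\Pi_j=\Pi_{j-1}$ otherwise. Then $F\deq\Pi_d\le2e\tau^2\le6\tau^2$. The assertion about $\E F(x)$ follows by averaging over $G_d,\ldots,G_1$ in turn.

At $x=X$, the sequence $(\Pi_j)$ is a positive martingale with mean one, conditionally on the $G_j$. Let $p_j=\E[\Pi_{j-1}\I\{j\text{ active}\}]\le1$. Expanding $\log F$ over the active indices gives
\begin{align*}
\E\kappa(F)=\E[F\log F]=\sum_jp_j\,\E D_j\big(G_j^{(1/8)}\big)\le\tfrac12\log\tau,
\end{align*}
where we used $D_j(G_j^{(1/8)})\le D_j(G_j)/8$. Since $\kappa(u)\ge u\log\tau$ for $u\ge e\tau$, it follows that $\E[F\I\{F>e\tau\}]\le\frac12$. If $j$ is inactive, then $F=\Pi_{j-1}>e\tau$. Hence $p_j\ge\frac12$. The martingale property and independence now give
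\begin{align*}
\E[F(X)+1|X_j,G_j]=2+\tfrac18p_j\big(G_j(X_j)-1\big).
\end{align*}
This is twice a dilution of $G_j$ with $t\ge1/32$, and \eqref{eq:prod} follows as in Step~3.

\smallskip
\noindent\emph{Step 5: The term $\Sigma_2$.} Given $S=s>M^2$, apply Step~4 with $G_j=g_j^-$ and $\tau=s^{1/4}$. Its hypotheses hold by \eqref{eq:b} and \eqref{eq:minus}. Put $\Lambda=6\sqrt S$ in this case, and $F=\Lambda=0$ when $S\le M^2$. Since $\sqrt S\le S/M$ when $S>M^2$, we have $\E F(x)\le\E\Lambda\le6$. So $F$ is feasible, and
\begin{align}\label{eq:S2}
\E\,\cE(F+1)\ge2^{-10}\Sigma_2.
\end{align}

\smallskip
\noindent\emph{Step 6: The term $\Sigma_3$.} Let $\tilde g_j=g_j^-$ if $S\le M^2$, and $\tilde g_j=1$ otherwise. Then $\tilde g_j\le2\sqrt M$. Since $\tilde g_j\le g_j+1$, the density $\bar g_j(x)\deq\E\tilde g_j(x)$ is at most $2$. Independently for each $j$, let $G_j$ be a fresh copy of $\tilde g_j$ with probability $\frac12$, and the density $2-\bar g_j$ otherwise. Then $\E G_j(x)=1$ for all $x$. By \eqref{eq:k1}, \eqref{eq:k2}, and convexity,
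\begin{align*}
D_j(2-\bar g_j)\le3D_j(\bar g_j)\le3\,\E D_j(\tilde g_j).
\end{align*}
Together with \eqref{eq:b} and \eqref{eq:minus}, this gives
\begin{align*}
\sum_j\E D_j(G_j)\le2\,\E\log S\le2\log M.
\end{align*}
Step~4 thus applies with $\tau=\sqrt M$. The resulting $F$ has $\E F(x)=1$ and is feasible with $\Lambda=6M\le24N$. It satisfies
\begin{align}\label{eq:S3}
\E\,\cE(F+1)\ge2^{-11}\Sigma_3.
\end{align}

By \eqref{eq:split}, \eqref{eq:S1}, \eqref{eq:S2}, and \eqref{eq:S3}, the value of the family is at most $4(208+1024+2048)=13120$ times the largest of the three quantities $\E\,\cE(F+1)$. Applying \eqref{eq:rej} to that $F$ proves the lemma, since $1/(208\cdot13120)>3\cdot10^{-7}$.

\end{document}
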